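# Iteration complexity independent of the number of blocks for a randomly permuted alternating direction method of multipliers with a substitution procedure

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, Tao and Yuan combined the direct extension of the alternating direction method of multipliers (ADMM) with a substitution procedure for $m$-block separable convex programs. They bounded the squared residual after $t$ iterations by $O(1/t)$. Their constant can exceed $D^2$ by a factor of order $m^2$, where $D$ is the scaled distance from the starting point to the saddle points. We keep their ADMM procedure, run it in a fresh uniformly random order at each iteration, and supply a new substitution procedure with a Halpern anchor. If a saddle point exists and the coefficient matrices have full column rank, the same residual at the last iterate has mean square at most $(352D/t)^2$, for every $m$. The expected objective error is $O(1/t)$, again with no factor depending on $m$, and the outputs converge almost surely. Among linear-span methods that solve one subproblem per block and iteration, and in dimension growing with $t$, the residual bound is optimal up to its numerical constant. In that class, every sequence of orders prescribed in advance loses a factor of order $m$ in the squared residual.

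**Keywords.** Convex programming, Alternating direction method of multipliers, Random permutation, Substitution procedure, Iteration complexity

## 1 Introduction

The subject of this paper is the separable convex program

$$\min\Big\{\sum_{i=1}^m\theta_i(x_i)\ \Big|\ \sum_{i=1}^mA_ix_i=b,\ \ x_i\in\mathcal X_i,\ i=1,\dots,m\Big\}.\tag{1.1}$$

Here $m\ge2$, the functions $\theta_i:\mathbb R^{n_i}\to\mathbb R$ are convex, the sets $\mathcal X_i$ are nonempty, closed and convex, the matrices $A_i\in\mathbb R^{l\times n_i}$ have full column rank, and $b\in\mathbb R^l$. We assume throughout that the Lagrange function has a saddle point. Neither smoothness nor strong convexity is required.

For two blocks, the alternating direction method of multipliers (ADMM) [8, 10] minimizes the augmented Lagrangian over one block at a time and then updates the multiplier. Its direct extension to $m$ blocks, with a symmetric positive definite penalty matrix $H$, reads

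$$\begin{cases}x_i^{k+1}=\arg\min\limits_{x_i\in\mathcal X_i}\Big\{\theta_i(x_i)-x_i^TA_i^T\lambda^k+\frac12\big\|\sum_{j<i}A_jx_j^{k+1}+A_ix_i+\sum_{j>i}A_jx_j^k-b\big\|_H^2\Big\},&i=1,\dots,m,\\[1mm] \lambda^{k+1}=\lambda^k-H\big(\sum_jA_jx_j^{k+1}-b\big).\end{cases}\tag{1.2}$$

This scheme can diverge when $m\ge3$ [4]. He, Tao and Yuan [12, 13] obtained convergence by treating the sweep in (1.2) as a prediction and correcting it with a triangular substitution. Put $u_i=H^{1/2}A_ix_i$ and $u_\lambda=H^{-1/2}\lambda$. For the backward substitution with step size $\alpha\in(0,1)$, their nonergodic estimate [13, Theorem 7.5] is

$$\mathrm{res}_t^2\le\frac{\|u^0-u^*\|_G^2}{\alpha(1-\alpha)(t+1)},\qquad \|u\|_G^2=\sum_{i=2}^m\Big\|\sum_{j\ge i}u_j\Big\|^2+\|u_\lambda\|^2,\tag{1.3}$$

where $\mathrm{res}_t$ is the residual recalled in (3.2). They also proved an ergodic $O(1/t)$ bound in the same norm. Because of the partial sums, $\|u\|_G^2$ can be of order $m^2\|u\|^2$.

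Later work has improved the dependence on $t$. Zhang, Xia and Li [26] obtained nonergodic $O(1/t)$ objective rates for prediction-correction methods, including multi-block ones. Halpern's iteration [11] reduces squared fixed-point residuals at the rate $O(1/t^2)$ [7, 14, 15], and it has been applied to ADMM in [21]; see also [6]. With a prescribed order of the blocks, however, such accelerations cannot remove the dependence on $m$, as Section 7 shows for linear-span methods.

Randomization is known to help with the dependence on $m$ [25]. When blocks are sampled independently, $O(1/t)$ bounds on gaps and objective values are available [3, 9, 23]. Residual bounds for finite sums of Lipschitz operators are given in [2, 27]. These also use independent sampling, and they evaluate the resolvent of the whole nonsmooth part.

Less is known if the sweep (1.2) is kept and only its order is random. Sun, Luo and Ye [22] proved convergence of the expected iterates for linear systems, and [5] treats quadratic objectives. Recent results show that random permutations match independent sampling for stochastic gradient descent on smooth convex functions [16] and for coordinate descent on smooth strongly convex functions [28]. They do not cover the nonsmooth constrained model (1.1).

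We show that one randomly ordered ADMM sweep per iteration, together with $O(ml)$ further arithmetic operations, gives

$$\mathbb E\,\mathrm{res}_t^2\le\Big(\frac{352\,D}{t}\Big)^2\qquad\text{for all }t\ge1,\ m\ge2.\tag{1.4}$$

Here $D$ is the Euclidean distance, in the variables $u$, from the starting point to the set of saddle points. For corresponding starting points, $D^2\le4\|u^0-u^*\|_G^2$ always holds, and $D^2$ can be smaller than $\|u^0-u^*\|_G^2$ by a factor of order $m^2$. So (1.4) improves both the power of $t$ and the dependence on $m$ in (1.3), at the price of holding in mean square and having a larger numerical constant. To our knowledge, it is the first bound of this kind that is free of $m$ for a method which visits every block of (1.1) exactly once per iteration. The method has no inner loop and needs no problem constants.

The proof has two parts. First, a corrected random sweep contracts towards the resolvent of the Karush–Kuhn–Tucker (KKT) operator at a rate independent of $m$. To control the bias of sampling without replacement, we couple nearby permutations through nonexpansive maps, an idea that Nagaraj, Jain and Netrapalli [17] used for stochastic gradient descent. Second, a negative term in the potential function of Halpern's iteration pays for tracking the moving resolvent with a single sweep.

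Section 2 fixes the notation. Section 3 studies one random sweep, and Section 4 derives the contraction. Section 5 presents the algorithm and proves its convergence. The complexity bounds are in Section 6 and the lower bounds in Section 7. Section 8 concludes.

## 2 Preliminaries

### 2.1 A variational characterization of (1.1)

Let $\mathcal W=\mathcal X_1\times\dots\times\mathcal X_m\times\mathbb R^l$. For $w=(x_1,\dots,x_m,\lambda)$ put

$$\theta(x)=\sum_i\theta_i(x_i),\qquad F(w)=\Big(-A_1^T\lambda,\dots,-A_m^T\lambda,\ \sum_iA_ix_i-b\Big).$$

The saddle points of the Lagrange function form the set $\mathcal W^*$ of all $w^*\in\mathcal W$ with

$$\theta(x)-\theta(x^*)+(w-w^*)^TF(w^*)\ge0\qquad\forall w\in\mathcal W.\tag{2.1}$$

### 2.2 Some notations

Set $B_i=H^{1/2}A_i$ and $c=H^{1/2}b$. We work in the Euclidean space $\mathcal E=(\mathbb R^l)^{m+1}$, with elements $u=(u_1,\dots,u_m,u_\lambda)$, and use the injective map

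$$\mathcal Aw=(B_1x_1,\dots,B_mx_m,H^{-1/2}\lambda).$$

In contrast to [13], the first block is included, because any block may come first.

Define $\vartheta_i(v)=\theta_i(x_i)$ if $v=B_ix_i$ with $x_i\in\mathcal X_i$, and $\vartheta_i(v)=+\infty$ otherwise. This function is closed, proper and convex. Its proximal map is $J_i=(I+\partial\vartheta_i)^{-1}$.

For a random vector $X$ we write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. Each iterate below takes finitely many values, so its moments are finite.

### 2.3 A characterization of $\mathcal W^*$

The KKT operator

$$T(u)=\Big(\partial\vartheta_1(u_1)-u_\lambda,\ \dots,\ \partial\vartheta_m(u_m)-u_\lambda,\ \sum_iu_i-c\Big)$$

is a subdifferential plus an affine map with skew-symmetric linear part. Hence it is maximal monotone. Reading (2.1) block by block gives $\mathcal U^*:=\mathcal A\mathcal W^*=T^{-1}(0)$, which is a nonempty closed convex set.

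Let $J=(I+T)^{-1}$ and $R=I-J$. The map $J$ is one step of Rockafellar's proximal method of multipliers [19], and it appears only in the analysis. The zeros of $R$ are the points of $\mathcal U^*$. The resolvent of a maximal monotone operator and its complement are firmly nonexpansive [1, Chapter 23]. Thus each map $Q$ among $J_i$, $I-J_i$, $J$ and $R$ satisfies

$$\langle Q(z)-Q(z'),z-z'\rangle\ge\|Q(z)-Q(z')\|^2.\tag{2.2}$$

By the definition of $T$, the point $p=J(z)$ is characterized by

$$p_i=J_i(z_i+p_\lambda)\quad(i=1,\dots,m),\qquad p\in\mathcal C(z):=\Big\{a\in\mathcal E\ \Big|\ \sum_{i=1}^ma_i+a_\lambda=z_\lambda+c\Big\}.\tag{2.3}$$

We denote by $\Pi_z$ the orthogonal projection onto $\mathcal C(z)$. It subtracts $\frac1{m+1}(\sum_ia_i+a_\lambda-z_\lambda-c)$ from each of the $m+1$ blocks of $a$.

## 3 A randomly permuted ADMM procedure based on (1.2)

### 3.1 The ADMM procedure and its input

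Given an input $u\in\mathcal E$ and a permutation $\pi$ of $\{1,\dots,m\}$, the ADMM procedure computes, for $s=1,\dots,m$ and $i=\pi(s)$,

$$\tilde x_i=\arg\min_{x_i\in\mathcal X_i}\Big\{\theta_i(x_i)-u_\lambda^TB_ix_i+\frac12\Big\|\sum_{j<s}\tilde u_{\pi(j)}+B_ix_i+\sum_{j>s}u_{\pi(j)}-c\Big\|^2\Big\},\qquad\tilde u_i=B_i\tilde x_i.\tag{3.1}$$

Its residual is defined by

$$\mathrm{res}^2=\sum_{s=2}^m\|u_{\pi(s)}-\tilde u_{\pi(s)}\|^2+\Big\|\sum_{i=1}^m\tilde u_i-c\Big\|^2.\tag{3.2}$$

For the identity permutation, (3.1) is the procedure (3.1a) of [13], and $\mathrm{res}$ is the quantity written there as $\|\mathcal N(u^k-\tilde u^k)\|$. As in [13], the input $u_i$ need not lie in the range of $B_i$.

We generate the input from two vectors $z\in\mathcal E$ and $a\in\mathcal C(z)$, where $a$ serves as an estimate of $J(z)$. Put $h=z-a$ and solve the unit lower triangular system

$$\sum_{j\le s}(u-a)_{\pi(j)}=h_{\pi(s)}\quad(s=1,\dots,m),\qquad(u-a)_\lambda-\sum_{i=1}^m(u-a)_i=h_\lambda.\tag{3.3}$$

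Its matrix is the matrix $\mathcal L$ of [13], enlarged by one block and taken in the order $\pi$. Forward substitution gives

$$u_{\pi(1)}=z_{\pi(1)},\qquad u_{\pi(s)}=z_{\pi(s)}-h_{\pi(s-1)}\quad(s\ge2),\qquad u_\lambda=z_\lambda+h_{\pi(m)}.\tag{3.4}$$

During the sweep we record the displacements and the running multipliers

$$\Delta_i=\tilde u_i-a_i,\qquad y_0=a_\lambda,\qquad y_s=y_{s-1}-\Delta_{\pi(s)}.\tag{3.5}$$

With $\Delta=(\Delta_1,\dots,\Delta_m)$, we then set

$$\bar y=\frac1{m+1}\sum_{s=0}^my_s,\qquad\omega=\bar y-y_0,\qquad\delta=\sum_i\Delta_i=y_0-y_m,\qquad d=(2\Delta,\ \omega-\delta)\in\mathcal E.\tag{3.6}$$

The output of the sweep is $\tilde w=(\tilde x,H^{1/2}\bar y)\in\mathcal W$. Note that $\mathcal A\tilde w=a+(\Delta,\omega)$. We write $\sigma(i)=\pi^{-1}(i)$ for the position of block $i$.

**Lemma 3.1.** *If $a\in\mathcal C(z)$ and $u$ is given by (3.4), then for every $i$,*

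$$\tilde u_i=J_i(z_i+y_{\sigma(i)-1})\qquad\text{and}\qquad y_{\sigma(i)}+h_i\in\partial\vartheta_i(\tilde u_i).\tag{3.7}$$

*Proof.* Let $i=\pi(s)$. Completing the square in (3.1) shows that $\tilde u_i$ is the value of $J_i$ at

$$u_\lambda+c-\sum_{j<s}\tilde u_{\pi(j)}-\sum_{j>s}u_{\pi(j)}.$$

By (3.3), $\sum_{j>s}u_{\pi(j)}=\sum_{j>s}a_{\pi(j)}+h_{\pi(m)}-h_i$. Since $a\in\mathcal C(z)$, we also have $u_\lambda+c=a_\lambda+\sum_ja_j+h_{\pi(m)}$. The argument of $J_i$ is therefore

$$a_\lambda+\sum_{j<s}(a_{\pi(j)}-\tilde u_{\pi(j)})+a_i+h_i=y_{s-1}+z_i.$$

It follows that $z_i+y_{s-1}-\tilde u_i\in\partial\vartheta_i(\tilde u_i)$, and this vector equals $y_s+h_i$. □

The recursion (3.5), (3.7) resembles stochastic dual coordinate ascent [20], here run without replacement.

### 3.2 Two estimates for the running multipliers

Until the end of Section 4, the vectors $z$ and $a\in\mathcal C(z)$ are fixed and $\pi$ is uniformly distributed. The first estimate says that all blocks see nearly the same multiplier on average. The discrepancy for a block is controlled by that block's own displacement.

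**Lemma 3.2.** *For all nonrandom $\zeta_1,\dots,\zeta_m\in\mathbb R^l$,*

$$\mathbb E\sum_{i=1}^m\langle y_{\sigma(i)-1}-\bar y,\ \zeta_i\rangle\le\frac1{\sqrt3}\,\|\Delta\|_{L^2}\Big(\sum_{i=1}^m\|\zeta_i\|^2\Big)^{1/2}.\tag{3.8}$$

*Proof.* By Lemma 3.1, $y_s=Q_{\pi(s)}(y_{s-1})$, where $Q_j(y)=y+a_j-J_j(z_j+y)$. The maps $Q_j$ are nonexpansive and do not depend on $\pi$.

Fix $i$ and write $\sigma=\sigma(i)$. Let $\pi'$ be the order of the other $m-1$ blocks. Then $\sigma$ is uniform on $\{1,\dots,m\}$ and independent of $\pi'$. Define the sweep that omits block $i$ by $y'_0=y_0$ and $y'_s=Q_{\pi'(s)}(y'_{s-1})$ for $1\le s\le m-1$.

We have $y_s=y'_s$ for $s<\sigma$. By independence,

$$\mathbb E\,y_{\sigma-1}=\frac1m\,\mathbb E\sum_{s=0}^{m-1}y'_s.\tag{3.9}$$

Next, $y_\sigma-y'_{\sigma-1}=-\Delta_i$, and $\pi(s)=\pi'(s-1)$ for $s>\sigma$. Nonexpansiveness gives

$$\|y_s-y'_{s-1}\|\le\|\Delta_i\|\qquad(\sigma\le s\le m).$$

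Take expectations in the identity

$$(m+1)\bar y=\sum_{s=0}^{m-1}y'_s+y_{\sigma-1}+\sum_{s=\sigma}^m(y_s-y'_{s-1}).$$

By (3.9), the first two terms on the right contribute $(m+1)\mathbb E\,y_{\sigma-1}$. Hence

$$\|\mathbb E(y_{\sigma-1}-\bar y)\|\le\mathbb E\Big[\frac{m+1-\sigma}{m+1}\|\Delta_i\|\Big]\le\Big(\frac{2m+1}{6(m+1)}\Big)^{1/2}\|\Delta_i\|_{L^2}\le\frac{\|\Delta_i\|_{L^2}}{\sqrt3}.$$

The Cauchy–Schwarz inequality over $i$ now gives (3.8). □

For the second estimate, let $p=J(z)$ and put

$$e_i=a_i-p_i,\qquad e=(e_1,\dots,e_m),\qquad\eta_s=y_s-p_\lambda,\qquad\bar\eta=\bar y-p_\lambda=\eta_0+\omega.$$

The error of the estimate is $\varepsilon:=a-p=(e,\eta_0)$. Since $a$ and $p$ both lie in $\mathcal C(z)$,

$$\sum_ie_i=-\eta_0.\tag{3.10}$$

Let $i=\pi(s)$. By (2.3), (3.7) and (2.2) for $J_i$, we have $\langle\eta_{s-1},e_i+\Delta_i\rangle\ge\|e_i+\Delta_i\|^2$. As $\eta_s=\eta_{s-1}-\Delta_i$, this yields

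$$\begin{aligned}\|\eta_s\|^2-\|\eta_{s-1}\|^2&\le2\langle\eta_{s-1},e_i\rangle-2\|e_i+\Delta_i\|^2+\|\Delta_i\|^2\\&=2\langle\eta_{s-1},e_i\rangle+2\|e_i\|^2-\|\Delta_i+2e_i\|^2.\end{aligned}\tag{3.11}$$

**Lemma 3.3.** *We have*

$$\mathbb E\|\bar\eta\|^2\le Y^2:=\frac1{m+1}\sum_{s=0}^m\mathbb E\|\eta_s\|^2\le3\|\varepsilon\|^2.$$

*Proof.* The first inequality follows from convexity. Let $W_s=\sum_{j>s}e_{\pi(j)}$. Given $\pi(1),\dots,\pi(s-1)$, the vectors $\eta_{s-1}$ and $W_{s-1}$ are determined, and $e_{\pi(s)}$ has conditional mean $W_{s-1}/(m+1-s)$. Also, $\mathbb E\|e_{\pi(s)}\|^2=\|e\|^2/m$.

Drop the last term of (3.11), multiply by $(m+1-s)/(m+1)$, sum over $s=1,\dots,m$ and take expectations. The weights add up to $m/2$, so

$$Y^2-\|\eta_0\|^2\le\frac2{m+1}\sum_{s=0}^{m-1}\mathbb E\langle\eta_s,W_s\rangle+\|e\|^2.\tag{3.12}$$

The vector $W_s$ is the sum of the $e_i$ over a uniformly random set of size $n=m-s$. By (3.10),

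$$\mathbb E\|W_s\|^2=\frac nm\|e\|^2+\frac{n(n-1)}{m(m-1)}\big(\|\eta_0\|^2-\|e\|^2\big).$$

Over $n=0,\dots,m$, the two coefficients have averages $1/2$ and $1/3$. Therefore

$$\frac1{m+1}\sum_{s=0}^m\mathbb E\|W_s\|^2=\frac16\|e\|^2+\frac13\|\eta_0\|^2\le\frac13\|\varepsilon\|^2.$$

By Cauchy–Schwarz, (3.12) gives $Y^2\le\|\varepsilon\|^2+\frac2{\sqrt3}Y\|\varepsilon\|$. Solving this inequality, we get $Y\le\sqrt3\|\varepsilon\|$. □

### 3.3 An important inequality

**Theorem 3.4.** *Let $a\in\mathcal C(z)$ and $\varepsilon=a-J(z)$. Let $d$ be produced by (3.4), (3.1) and (3.6) with a uniformly random order. Then*

$$2\,\mathbb E\langle\varepsilon,d\rangle+2\|\varepsilon\|^2+\mathbb E\|\Delta\|^2+\mathbb E\|\delta\|^2\le\frac2{\sqrt3}\|e\|\,\|\Delta\|_{L^2}.\tag{3.13}$$

*Proof.* Sum (3.11) over $s$ and use $\eta_m=\eta_0-\delta$:

$$\|\delta\|^2-2\langle\eta_0,\delta\rangle+2\|e\|^2+4\langle e,\Delta\rangle+\|\Delta\|^2\le2\sum_i\langle\eta_{\sigma(i)-1},e_i\rangle.$$

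By (3.10), the right-hand side equals

$$2\sum_i\langle y_{\sigma(i)-1}-\bar y,e_i\rangle-2\langle\eta_0+\omega,\eta_0\rangle.$$

Move the last term to the left, and note that $2\langle\varepsilon,d\rangle=4\langle e,\Delta\rangle+2\langle\eta_0,\omega-\delta\rangle$. Taking expectations and applying Lemma 3.2 with $\zeta_i=e_i$ proves (3.13). □

## 4 The motivation of the correction step: contraction towards the resolvent

In [13], the correction reduces the distance to $\mathcal U^*$. Theorem 3.4 suggests a different target: on average, $d$ is a descent direction for the distance from $a$ to $J(z)$. A fixed step size works for every $m$.

**Proposition 4.1.** *In the setting of Theorem 3.4,*

$$\big\|\varepsilon+\tfrac18d\big\|_{L^2}\le\tfrac{23}{24}\|\varepsilon\|.\tag{4.1}$$

*Proof.* The right-hand side of (3.13) is at most $\frac23\|e\|^2+\frac12\mathbb E\|\Delta\|^2$. Hence

$$2\,\mathbb E\langle\varepsilon,d\rangle\le-\tfrac43\|e\|^2-2\|\eta_0\|^2-\tfrac12\mathbb E\|\Delta\|^2-\mathbb E\|\delta\|^2.$$

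We have $\omega-\delta=\bar\eta-\eta_0-\delta$ and $\frac58+\frac14+\frac18=1$. By convexity, $\|\omega-\delta\|^2\le\frac85\|\bar\eta\|^2+4\|\eta_0\|^2+8\|\delta\|^2$. Lemma 3.3 then gives

$$\mathbb E\|d\|^2\le4\,\mathbb E\|\Delta\|^2+\tfrac{24}5\|\varepsilon\|^2+4\|\eta_0\|^2+8\,\mathbb E\|\delta\|^2.$$

Add these two bounds with weights $1/8$ and $1/64$. The terms in $\Delta$ and $\delta$ cancel, and

$$\mathbb E\big\|\varepsilon+\tfrac18d\big\|^2\le\big(1+\tfrac3{40}\big)\|\varepsilon\|^2-\tfrac16\|e\|^2-\tfrac3{16}\|\eta_0\|^2\le\tfrac{109}{120}\|\varepsilon\|^2.$$

Finally, $109/120<(23/24)^2$. □

**Proposition 4.2.** *In the same setting,*

$$\|(\Delta,\delta)\|_{L^2}\le6\|\varepsilon\|\qquad\text{and}\qquad\|(\Delta,\omega)\|_{L^2}\le7\|\varepsilon\|.\tag{4.2}$$

*Proof.* Let $X=\|(\Delta,\delta)\|_{L^2}$. Since $\omega=\bar\eta-\eta_0$,

$$-2\langle\varepsilon,d\rangle-2\|\varepsilon\|^2=-4\langle e,\Delta\rangle+2\langle\eta_0,\delta\rangle-2\langle\eta_0,\bar\eta\rangle-2\|e\|^2.$$

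So (3.13) and Lemma 3.3 give $X^2\le(4+\frac2{\sqrt3})X\|\varepsilon\|+2\sqrt3\|\varepsilon\|^2$, which forces $X\le6\|\varepsilon\|$. The second bound follows from $\|\omega\|_{L^2}\le(\sqrt3+1)\|\varepsilon\|\le3\|\varepsilon\|$ and $36+9\le49$. □

With $z$ frozen, repeated sweeps thus make the computable vector $h=z-a=R(z)-\varepsilon$ an accurate estimate of $R(z)$. One could use them as an inner solver in an inexact Halpern iteration, in the manner of [2, 7], but the number of sweeps per outer step would then grow.

We avoid this by carrying the estimate of $kR(z^k)$ from one iteration to the next. The new error created at each iteration is then the increment of $kR(z^k)$. The square of this increment enters the Halpern potential with a negative sign.

## 5 Randomly permuted ADMM with a substitution procedure

### 5.1 The algorithm

**Algorithm 1.** Let $\gamma=1/32$. Choose any $z^0\in\mathcal E$, and set $z^1=z^0$ and $a^1=\Pi_{z^1}(z^0)$. For $k=1,2,\dots$, put $h^k=z^k-a^k$ and do the following.

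*Step 1 (forward substitution).* Draw a uniformly random permutation $\pi_k$, independently of the past. Compute $u^k$ from $(z^k,a^k,\pi_k)$ by (3.4).

*Step 2 (ADMM procedure).* Run (3.1) with input $u^k$ and order $\pi_k$. Obtain $\tilde w^k$ and $d^k$ from (3.5) and (3.6).

*Step 3 (correction).* Set

$$z^{k+1}=\frac1{k+1}z^0+\frac k{k+1}\big(z^k-\gamma h^k\big),\tag{5.1a}$$

$$a^{k+1}=\Pi_{z^{k+1}}\Big(z^{k+1}-\frac k{k+1}\big(h^k-\tfrac18d^k\big)\Big).\tag{5.1b}$$

Each iteration solves every block subproblem once. The remaining work consists of $O(m)$ vector operations in $\mathbb R^l$.

From now on, $u^*=\mathcal Aw^*$ is the point of $\mathcal U^*$ nearest to $z^0$, and

$$D=\|z^0-u^*\|.$$

If $z^0=\mathcal Aw^0$, then $D^2=\sum_i\|A_i(x_i^0-x_i^*)\|_H^2+\|\lambda^0-\lambda^*\|_{H^{-1}}^2$.

### 5.2 A potential function

Define

$$\varepsilon^k=a^k-J(z^k),\qquad\rho^k=kR(z^k),\qquad\xi^k=k\varepsilon^k,\qquad\beta_k=\|\rho^{k+1}-\rho^k\|.$$

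Then $kh^k=\rho^k-\xi^k$. At $k=0$, every term carrying the factor $k$ is read as zero. In particular $\rho^0=\xi^0=0$, and the initialization is (5.1) with $k=0$.

Let $\mathbb E_k$ denote expectation given $\pi_1,\dots,\pi_{k-1}$. These permutations determine $z^k$ and $a^k$. By (5.1a), they also determine $z^{k+1}$ and $\beta_k$.

**Lemma 5.1.** *For $k\ge0$,*

$$\mathbb E_k\|\xi^{k+1}\|^2\le\tfrac{23}{24}\|\xi^k\|^2+24\beta_k^2.\tag{5.2}$$

*Proof.* The projection in (5.1b) does not increase the distance to $J(z^{k+1})\in\mathcal C(z^{k+1})$. Therefore

$$\|\xi^{k+1}\|\le\big\|\rho^{k+1}-kh^k+\tfrac k8d^k\big\|\le\beta_k+k\big\|\varepsilon^k+\tfrac18d^k\big\|.$$

Proposition 4.1 and Minkowski's inequality give $\mathbb E_k\|\xi^{k+1}\|^2\le(\beta_k+\frac{23}{24}\|\xi^k\|)^2$. Convexity of the square, with weights $\frac1{24}$ and $\frac{23}{24}$, yields (5.2). □

The following quantity is a variant of the potential used in [7]:

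$$\Psi_k=\langle\rho^k,z^k-z^0\rangle+\frac\gamma2\|\rho^k\|^2-k\|R(z^k)\|^2.$$

**Lemma 5.2.** *For $k\ge0$ and every realization,*

$$\Psi_{k+1}\le\Psi_k-\big(1-\tfrac\gamma2\big)\beta_k^2+\gamma\beta_k\|\xi^k\|.\tag{5.3}$$

*Proof.* Equation (5.1a) can be written in two ways:

$$k(z^{k+1}-z^k)=-(z^{k+1}-z^0)-\gamma kh^k,\qquad(k+1)(z^{k+1}-z^k)=-(z^k-z^0)-\gamma kh^k.$$

Take the inner product of the first with $\rho^{k+1}$ and of the second with $\rho^k$, and subtract:

$$k(k+1)\langle R(z^{k+1})-R(z^k),z^{k+1}-z^k\rangle=\langle\rho^k,z^k-z^0\rangle-\langle\rho^{k+1},z^{k+1}-z^0\rangle-\gamma\langle\rho^{k+1}-\rho^k,\rho^k-\xi^k\rangle.$$

By (2.2), the left-hand side is at least

$$k(k+1)\|R(z^{k+1})-R(z^k)\|^2=\beta_k^2-(k+1)\|R(z^{k+1})\|^2+k\|R(z^k)\|^2.$$

On the right-hand side, use $2\langle\rho^{k+1}-\rho^k,\rho^k\rangle=\|\rho^{k+1}\|^2-\|\rho^k\|^2-\beta_k^2$ and $\langle\rho^{k+1}-\rho^k,\xi^k\rangle\le\beta_k\|\xi^k\|$. Rearranging gives (5.3). □

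**Theorem 5.3.** *The iterates of Algorithm 1 satisfy, for every $k\ge1$,*

$$\|R(z^k)\|_{L^2}\le\frac{64D}k,\qquad\|\varepsilon^k\|_{L^2}\le\frac{28D}k,\qquad\|h^k\|_{L^2}\le\frac{92D}k,\qquad\|z^k-u^*\|_{L^2}\le2D.\tag{5.4}$$

*Moreover, $\sum_k\mathbb E\|\xi^k\|^2<\infty$, and $\sup_k\|\rho^k\|<\infty$ almost surely.*

*Proof.* Let $\Phi_k=\Psi_k+\frac1{48}\|\xi^k\|^2+16D^2$, so that $\Phi_0=16D^2$. By (5.2) and (5.3),

$$\mathbb E_k\Phi_{k+1}-\Phi_k\le-\frac{1-\gamma}2\beta_k^2+\gamma\beta_k\|\xi^k\|-\frac{\|\xi^k\|^2}{1152}.$$

Maximize over $\beta_k$ and use $\gamma^2/(2(1-\gamma))=1/1984$. This gives

$$\mathbb E_k\Phi_{k+1}\le\Phi_k-\frac{\|\xi^k\|^2}{3000}.\tag{5.5}$$

Since $R(u^*)=0$, (2.2) gives $\langle\rho^k,z^k-u^*\rangle\ge k\|R(z^k)\|^2$. Hence $\Psi_k\ge\frac1{64}\|\rho^k\|^2-D\|\rho^k\|$, and so

$$\Phi_k\ge\tfrac1{64}\big(\|\rho^k\|-32D\big)^2+\tfrac1{48}\|\xi^k\|^2.\tag{5.6}$$

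Thus $(\Phi_k)$ is a nonnegative supermartingale, and it is almost surely bounded. By (5.6), so is $(\rho^k)$. Summing (5.5) gives $\sum_k\mathbb E\|\xi^k\|^2\le48000D^2$.

From $\mathbb E\Phi_k\le16D^2$ and (5.6), we get $\|\rho^k\|_{L^2}\le64D$ and $\|\xi^k\|_{L^2}\le\sqrt{768}\,D\le28D$. These give the first three bounds in (5.4).

For the last bound, let $M=I-\gamma R=(1-\gamma)I+\gamma J$. This map is nonexpansive and its fixed point set is $\mathcal U^*$. Equation (5.1a) reads

$$(k+1)z^{k+1}=z^0+kM(z^k)+\gamma\xi^k.\tag{5.7}$$

Hence $(k+1)\|z^{k+1}-u^*\|_{L^2}\le k\|z^k-u^*\|_{L^2}+(1+\frac{28}{32})D$, and induction finishes the proof. □

### 5.3 Convergence analysis

We use Wittmann's theorem [24] in the following form. If $M$ is a nonexpansive map on a Hilbert space and has a fixed point, then the sequence defined by $\hat z^1=z^0$ and $(k+1)\hat z^{k+1}=z^0+kM(\hat z^k)$ converges to the fixed point nearest to $z^0$.

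**Theorem 5.4 (Global convergence).** *Almost surely, $z^k\to u^*$ and $\tilde w^k\to w^*$. In particular, the limit does not depend on the permutations drawn.*

*Proof.* By Theorem 5.3, $\xi^k\to0$ almost surely. Comparing (5.7) with the recursion for $\hat z^k$ gives

$$\|z^k-\hat z^k\|\le\frac\gamma k\sum_{j<k}\|\xi^j\|\to0.$$

So $z^k\to u^*$ and $a^k=J(z^k)+\xi^k/k\to u^*$ almost surely.

By (4.2), $\sum_k\mathbb E\|(\Delta^k,\omega^k)\|^2\le49\sum_k\mathbb E\|\xi^k\|^2<\infty$. Therefore $\mathcal A\tilde w^k=a^k+(\Delta^k,\omega^k)\to u^*$ almost surely. Since $\mathcal A$ is injective, $\tilde w^k\to w^*$. □

Under an error bound with a known constant, the usual restarting argument gives a linear rate.

**Theorem 5.5 (Linear convergence rate).** *Let $\kappa>0$ and $K=\lceil128\kappa\rceil$. Restart Algorithm 1 whenever $z^K$ has been computed, taking $z^K$ as the new starting point. Denote the starting points by $z_{(0)}=z^0,z_{(1)},\dots$, and assume that almost surely*

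$$\operatorname{dist}(z_{(j)},\mathcal U^*)\le\kappa\|R(z_{(j)})\|\qquad(j\ge1).\tag{5.8}$$

*Then $\mathbb E\operatorname{dist}^2(z_{(j)},\mathcal U^*)\le4^{-j}D^2$.*

*Proof.* Condition on the past up to $z_{(j)}$. By (5.8) and (5.4), the conditional mean of $\operatorname{dist}^2(z_{(j+1)},\mathcal U^*)$ is at most $(64\kappa/K)^2\operatorname{dist}^2(z_{(j)},\mathcal U^*)$. The factor is at most $1/4$. □

## 6 Worst-case iteration complexity in a nonergodic sense

### 6.1 The residual of the ADMM procedure

Let $\mathrm{res}_t$ be the residual (3.2) of the $t$-th sweep of Algorithm 1. The next theorem is our main result.

**Theorem 6.1.** *For every $m\ge2$, every symmetric positive definite $H$, every $z^0\in\mathcal E$ and every $t\ge1$,*

$$\mathbb E\Big\|\sum_iA_i\tilde x_i^t-b\Big\|_H^2\le\mathbb E\,\mathrm{res}_t^2\le\Big(\frac{352D}t\Big)^2.\tag{6.1}$$

*In addition, $\sup_t\,t\cdot\mathrm{res}_t<\infty$ almost surely.*

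*Proof.* The first inequality follows from (3.2). We omit the index $t$. By (3.4) and $a\in\mathcal C(z)$,

$$u_{\pi(s)}-\tilde u_{\pi(s)}=h_{\pi(s)}-h_{\pi(s-1)}-\Delta_{\pi(s)}\quad(s\ge2),\qquad\sum_i\tilde u_i-c=h_\lambda+\delta.\tag{6.2}$$

Hence $\mathrm{res}\le2\|h\|+\|(\Delta,\delta)\|$. By (4.2) and (5.4),

$$\|\mathrm{res}_t\|_{L^2}\le(2\cdot92+6\cdot28)\frac Dt=\frac{352D}t.$$

For the last assertion, $th^t=\rho^t-\xi^t$ is almost surely bounded by Theorem 5.3. The same holds for $t(\Delta^t,\delta^t)$, because

$$\sum_tt^2\,\mathbb E\|(\Delta^t,\delta^t)\|^2\le36\sum_t\mathbb E\|\xi^t\|^2<\infty.\qquad\square$$

Thus $\mathbb E\,\mathrm{res}_t^2\le\epsilon$ as soon as $t\ge352D/\sqrt\epsilon$.

**Remark 6.2.** To compare with (1.3), let $(u_2^0,\dots,u_m^0,u_\lambda^0)$ be the starting point used in [13], and take

$$z^0=\Big(c-\sum_{i\ge2}u_i^0,\ u_2^0,\dots,u_m^0,\ u_\lambda^0\Big).$$

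For any $\bar u\in\mathcal U^*$, put $v=z^0-\bar u$ and $\Sigma_i=\sum_{j=i}^mv_j$. Then $\Sigma_1=\Sigma_{m+1}=0$ and $v_i=\Sigma_i-\Sigma_{i+1}$. Hence

$$D^2\le\|v\|^2\le4\sum_{i=2}^m\|\Sigma_i\|^2+\|v_\lambda\|^2\le4\|v\|_G^2.$$

The gap can be large. If $m$ is even, $v_\lambda=0$, and $v_1=\dots=v_{m/2}=-v_{m/2+1}=\dots=-v_m$, then $\|v\|_G^2=\frac{m^2+2}{12}\|v\|^2$.

### 6.2 The variational gap and the objective value

The gap that [13, Theorems 6.4 and 6.9] bounds at an average of the predictors can be bounded here, in expectation, at the last predictor.

**Theorem 6.3.** *For every fixed $w\in\mathcal W$ and every $t\ge1$,*

$$\mathbb E\big[\theta(\tilde x^t)-\theta(x)+(\tilde w^t-w)^TF(w)\big]\le\frac{372D}t\Big(\|\mathcal Aw-u^*\|+2D+\frac{77D}t\Big).\tag{6.3}$$

*Furthermore,*

$$\mathbb E\,|\theta(\tilde x^t)-\theta(x^*)|\le\frac{372D}t\Big(\|\lambda^*\|_{H^{-1}}+2D+\frac{77D}t\Big).\tag{6.4}$$

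*Proof.* Omit the index $t$, and let $\Gamma$ be the expression in brackets in (6.3). Put $v=\mathcal Aw$ and $\zeta=a-v$, so that $\tilde u_i-v_i=\zeta_i+\Delta_i$. The subgradients in (3.7) give

$$\Gamma\le\sum_i\langle y_{\sigma(i)}-v_\lambda+h_i,\ \zeta_i+\Delta_i\rangle+\Big\langle\bar y-v_\lambda,\ \sum_iv_i-c\Big\rangle.$$

Since $\Delta_{\pi(s)}=y_{s-1}-y_s$ and $y_0-v_\lambda=\zeta_\lambda$, telescoping gives

$$\sum_i\langle y_{\sigma(i)}-v_\lambda,\Delta_i\rangle\le\tfrac12\|\zeta_\lambda\|^2-\tfrac12\|\zeta_\lambda-\delta\|^2\le\langle\zeta_\lambda,\delta\rangle.$$

In the products with $\zeta_i$, write

$$y_{\sigma(i)}-v_\lambda=(y_{\sigma(i)-1}-\bar y)-\Delta_i+(\bar y-v_\lambda).$$

Using $\sum_i\zeta_i+\sum_iv_i-c=h_\lambda$ and $\bar y-v_\lambda=\zeta_\lambda+\omega$, we obtain

$$\Gamma\le\langle h,\zeta+(\Delta,\omega)\rangle+\langle\zeta,(-\Delta,\delta)\rangle+\sum_i\langle y_{\sigma(i)-1}-\bar y,\zeta_i\rangle.$$

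The vectors $h$ and $\zeta$ are determined before $\pi_t$ is drawn. Lemma 3.2, (4.2) and $6+6/\sqrt3\le10$ therefore give

$$\mathbb E_t\Gamma\le\big(\|h\|+10\|\varepsilon\|\big)\|\zeta\|+7\|h\|\,\|\varepsilon\|.$$

Because $J$ is nonexpansive and fixes $u^*$, (5.4) gives $\|\zeta\|_{L^2}\le28D/t+2D+\|v-u^*\|$. By Cauchy–Schwarz and (5.4),

$$\mathbb E\,\Gamma\le\frac{372D}t\big(\|v-u^*\|+2D\big)+(372\cdot28+7\cdot92\cdot28)\frac{D^2}{t^2}.$$

The last coefficient is $28448\le372\cdot77$, which proves (6.3).

For $w=w^*$, (2.1) shows that $\Gamma\ge0$. In this case

$$\theta(\tilde x)-\theta(x^*)=\Gamma+\Big\langle u^*_\lambda,\sum_i\tilde u_i-c\Big\rangle.$$

So (6.4) follows from (6.3) and (6.1). □

### 6.3 The full KKT residual

By (3.7) and (6.2), the residual (3.2) compares the subgradients of consecutive blocks. The residual

$$\mathrm{kkt}(w)=\operatorname{dist}\big(0,T(\mathcal Aw)\big)$$

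compares all of them with one multiplier. It also obeys a bound free of $m$, after $O(\log m)$ additional sweeps that are performed once.

**Theorem 6.4.** *Let $t\ge1$ and $n=\lceil12\ln(m+13)\rceil$. Run Algorithm 1 until $(z^t,a^t)$ is available. Keeping $z=z^t$ fixed, repeat Steps 1 and 2 a total of $n$ times, each time replacing $a$ by $\Pi_z(a+\frac18d)$. Let $\hat w$ be the output of one more execution of Steps 1 and 2. Then $\hat w$ costs $t+n$ sweeps, and*

$$\|\mathrm{kkt}(\hat w)\|_{L^2}\le\frac{120D}t.$$

*Proof.* Consider the last sweep. By (3.7) and (6.2),

$$h+\big(y_{\sigma(1)}-\bar y,\ \dots,\ y_{\sigma(m)}-\bar y,\ \delta\big)\in T(\mathcal A\hat w).$$

The mean minimizes the sum of squared deviations, so $\sum_{s=0}^m\|y_s-\bar y\|^2\le\sum_{s=0}^m\|\eta_s\|^2$. Lemma 3.3, (4.2) and $h=R(z^t)-\varepsilon$ give

$$\|\mathrm{kkt}(\hat w)\|_{L^2}\le\|R(z^t)\|_{L^2}+\Big(1+\sqrt{3(m+1)+36}\Big)\|\varepsilon\|_{L^2}.$$

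Applying Proposition 4.1 $n$ times, we get

$$\|\varepsilon\|_{L^2}\le(23/24)^n\|\varepsilon^t\|_{L^2}\le(m+13)^{-1/2}\|\varepsilon^t\|_{L^2}.$$

Since $15^{-1/2}+\sqrt3<2$, (5.4) bounds the total by $(64+2\cdot28)D/t$. □

## 7 Lower bounds on the worst-case iteration complexity

In this section $H=I$, and $D$ is measured from the starting point $0$. A *linear-span sweep method* visits every block once per iteration. On visiting block $i$, it solves

$$\min\Big\{\theta_i(x_i)+\frac\tau2\|A_ix_i-q\|^2\ \Big|\ x_i\in\mathcal X_i\Big\}.$$

Here $\tau>0$ is arbitrary, and $q$ lies in the linear span of $b$ and the vectors $A_j\tilde x_j$ from all earlier visits. The method returns points $\hat x_i\in\mathcal X_i$ such that each $A_i\hat x_i$ lies in the final span. The penalties and coefficients may be adaptive or random.

When started at $0$, Algorithm 1, both algorithms of [13], and their Halpern-anchored versions belong to this class. The construction below is an adaptation of Nesterov's chain [18] and of the argument of Woodworth and Srebro [25] for finite sums.

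**Theorem 7.1.** *Let $t\ge1$ and $l=2t+2$.*

*(i) For every $m\ge2$, there is an instance of (1.1) with $D>0$ on which every linear-span sweep method, with any rule for choosing the orders, satisfies after $t$ iterations*

$$\Big\|\sum_iA_i\hat x_i-b\Big\|^2\ge\frac{D^2}{8(t+1)^2}.$$

*(ii) For every $m\ge4$ and every prescribed sequence of orders $\pi_1,\dots,\pi_t$, there is an instance with $D>0$ on which every linear-span sweep method using these orders satisfies*

$$\Big\|\sum_iA_i\hat x_i-b\Big\|^2\ge\frac{\lfloor m/4\rfloor\,D^2}{8(t+1)^2}.$$

*Proof.* Let $\mathbf e_1,\dots,\mathbf e_l$ be the unit vectors of $\mathbb R^l$, and let $V_n=\operatorname{span}(\mathbf e_1,\dots,\mathbf e_n)$. Put

$$\phi_j=\mathbf e_j-\mathbf e_{j+1}\quad(j<l),\qquad\phi_l=\mathbf e_l,\qquad b=\mathbf e_1=\sum_j\phi_j.$$

We shall choose sets $S_1,\dots,S_l\subseteq\{1,\dots,m\}$ of a common size $\mu$, with $S_j\cap S_{j+1}=\emptyset$. Given such sets, take

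$$\theta_i=0,\qquad A_i=I,\qquad\mathcal X_i=\operatorname{span}\{\phi_j\mid i\in S_j\}.$$

The vectors spanning $\mathcal X_i$ have disjoint supports. The point $x_i=\mu^{-1}\sum_{j:\,i\in S_j}\phi_j$, $\lambda=0$ is a saddle point, and $x=0$ is infeasible. Therefore

$$0<D^2\le\frac{2l-1}\mu=\frac{4t+3}\mu.$$

A visit to block $i$ projects $q$ orthogonally onto $\mathcal X_i$. For $n<l$, this projection maps $V_n$ into $V_{n+1}$, and it maps $V_n$ into $V_n$ if $i\notin S_n$.

For (i), let $\mu=1$, with $S_j=\{1\}$ for odd $j$ and $S_j=\{2\}$ for even $j$. Only two visits per iteration can enlarge the index $n$. After $t$ iterations the span therefore lies in $V_{2t+1}$.

For (ii), let $\mu=\lfloor m/4\rfloor$. Split each iteration into two consecutive halves of at most $\lceil m/2\rceil$ visits. Let $K_j$ be the set of blocks visited in the $j$-th half, with $K_j=\emptyset$ for $j>2t$. Starting from $S_0=\emptyset$, choose $S_j$ outside $K_j\cup S_{j-1}$. This is possible because $\lfloor m/2\rfloor\ge2\mu$. No block of $S_j$ is visited during the $j$-th half, so by induction the span lies in $V_j$ at the end of that half. After $t$ iterations it again lies in $V_{2t+1}$.

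In both cases $\hat x_i\in\mathcal X_i\cap V_{2t+1}$. Since the supports are disjoint, $\hat x_i$ is a combination of $\phi_1,\dots,\phi_{2t}$, and its coordinates sum to zero. Thus $\sum_i\hat x_i-b$ lies in $V_{2t+1}$ and has coordinate sum $-1$. It follows that

$$\Big\|\sum_i\hat x_i-b\Big\|^2\ge\frac1{2t+1}\ge\frac{\mu D^2}{(2t+1)(4t+3)}\ge\frac{\mu D^2}{8(t+1)^2}.\qquad\square$$

Part (i) shows that, in this class and uniformly in the dimension, only the numerical constant in (6.1) can be improved. Part (ii) shows that no substitution or acceleration within the class gives a bound free of $m$ for the cyclic order, or for any other orders fixed in advance.

## 8 Conclusions

The ADMM procedure of He, Tao and Yuan can be run in a random order and combined with a substitution that uses only vector operations. If a saddle point exists and the matrices $A_i$ have full column rank, the last iterate has mean squared residual $O(D^2/t^2)$ and expected objective error $O(1/t)$, with no factor depending on the number of blocks. The outputs converge almost surely to the saddle point nearest to the start in the scaled norm. Among linear-span sweep methods, and uniformly in the dimension, the residual bound is optimal up to a constant and cannot be attained with prescribed orders.

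The numerical constants have not been optimized, and (1.3) can be the smaller bound when both $m$ and $t$ are moderate. The analysis needs a fresh permutation at every iteration and uses the correction step in an essential way. It makes no claim about randomly permuted ADMM without correction.
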